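\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rro}{R^{\mathrm{ro}}}

\title{Near-Perfect Consistency Has an Additive, Quasi-Polynomial Price\\
in Random-Order Metric Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online metric matching with $k$ servers in which every request carries a predicted
server, fixed in advance, and the requests arrive in uniformly random order. Consistency and
robustness are measured in expectation. Under adversarial arrivals, consistency $1+\eps$ is known to
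force robustness $e^{(2-o(1))/\eps}$ when $k$ is large. We show that in random order the price is
governed by
\[
\Pi_k(\eps)=\prod_{j=1}^{k-1}\max\Bigl\{1,\frac1{j!\,\eps}\Bigr\},
\]
which for $k\ge\log(1/\eps)$ equals
$\exp\bigl((\frac12+o(1))\log^2(1/\eps)/\log\log(1/\eps)\bigr)$. Here $o(1)$ refers to
$\eps\downarrow0$ and is uniform in $k\ge2$.

On every metric space, a deterministic transformation makes any prediction-free algorithm
$(1+\eps)$-consistent and \emph{adds} at most $\Pi_k(\eps)^{1+o(1)}$ to its competitive ratio.
Conversely, every $(1+\eps)$-consistent randomised algorithm has robustness at least
$\Pi_k(\eps)^{1-o(1)}$, even on the real line. In general metrics the optimal robustness is
therefore $\Theta(\log k)+\Pi_k(\eps)^{1+o(1)}$, and for fixed $\eps$ it is $2\log k+O_\eps(1)$.

Fixing the predictions in advance is necessary. If a perfect predictor may use the arrival order to
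choose among optimal matchings, the lower bound $e^{(2-o(1))/\eps}$ returns for sufficiently
large $k$.
\end{abstract}

\section{Introduction}

An instance of online metric matching consists of $k$ servers, known from the start, and $k$
requests that are revealed one at a time. Each request takes a free server permanently and pays the
distance to it. The cheapest perfect matching costs $\OPT$. The best deterministic competitive ratio
is $2k-1$~\cite{KP93,KMV94}. When the arrival order is uniformly random, Raghvendra~\cite{Rag16}
showed that it drops to $\Theta(\log k)$.

In the model of Antoniadis et al.~\cite{ACEPS23}, each request also names a predicted server. An
algorithm's \emph{consistency} is its ratio when these servers form an optimal matching, and its
\emph{robustness} is its ratio for arbitrary predictions. Ali~\cite{Ali26} showed that consistency
$1+\eps$ is expensive. It forces robustness of order $\eps^{-(k-1)}$ for fixed $k$, and
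$e^{(2-o(1))/\eps}$ for large $k$, even with randomisation.

Ali's hard input is a chain of requests whose predicted distances increase geometrically in time.
We ask how much of the price is due to this ordering: \emph{what does consistency $1+\eps$ cost when
the requests, together with their predictions, arrive in random order?}

Two things change. The exponential dependence on $1/\eps$ becomes quasi-polynomial, and we
determine the constant in its exponent. The price is also added to the prediction-free ratio,
whereas the comparison theorem of~\cite{Ali26} multiplies the two.

\subsection{Results}

Logarithms are natural. Put
\[
L=\log\frac1\eps,\qquad
\Pi_k(\eps)=\prod_{j=1}^{k-1}\max\Bigl\{1,\frac1{j!\,\eps}\Bigr\},\qquad
\rho_k=2\sum_{i=1}^k\frac1i-1 .
\]
Every $o(1)$ tends to zero with $\eps$, uniformly in $k\ge2$ and in the instance. For fixed $k$ we
have $\Pi_k(\eps)=\Theta_k(\eps^{-(k-1)})$. For $k\ge L/\log L$, Lemma~\ref{lem:asym} gives
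\[
\log\Pi_k(\eps)=\Bigl(\frac12+o(1)\Bigr)\frac{L^2}{\log L}.
\]
Except in Theorem~\ref{thm:late}, predictions are \emph{committed}: they are attached to the requests
before the order is drawn. Consistency and robustness refer to expected cost.

\paragraph{The upper bound.}
\begin{theorem}[additive comparison]\label{thm:upper}
There is a function $F_k(\eps)=\Pi_k(\eps)^{1+o(1)}$ with the following property for all
sufficiently small $\eps$ and all $k\ge2$. For every metric space and every prediction-free online
algorithm $B$, there is an online algorithm, deterministic if $B$ is, that is $(1+\eps)$-consistent
in random order and satisfies
\[
\E[\cost]\le\E[\cost(B)]+F_k(\eps)\,\OPT
\]
on every instance. For every fixed order and every prediction sequence, its cost is at most
$\cost(B)+kF_k(\eps)\,\OPT$.
\end{theorem}

\paragraph{The lower bound.}
\begin{theorem}[random-order lower bound]\label{thm:lower}
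For every $k\ge2$, every randomised algorithm for $k$ servers on the real line that is
$(1+\eps)$-consistent in random order has random-order robustness at least $\Pi_k(\eps)^{1-o(1)}$.
\end{theorem}

Let $\Rro_k(c)$ be the infimum random-order robustness of algorithms that are $c$-consistent in
random order on all metric spaces. The next statement holds whether or not randomisation is allowed.

\begin{corollary}[the trade-off]\label{cor:main}
For all sufficiently small $\eps$ and all $k\ge2$,
\[
\max\bigl\{\rho_k-2,\ \Pi_k(\eps)^{1-o(1)}\bigr\}\le\Rro_k(1+\eps)\le\rho_k+\Pi_k(\eps)^{1+o(1)} .
\]
In particular, $\Rro_k(1+\eps)=2\log k+O_\eps(1)$ for every fixed $\eps>0$.
\end{corollary}

\paragraph{Order-dependent predictions.}
If the optimal matching is unique, perfect predictions are automatically committed. Otherwise a
predictor could break ties in response to the order. This freedom restores the exponential price.

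\begin{theorem}[commitment is necessary]\label{thm:late}
For every $\eta>0$ there is $C_\eta$ such that the following holds for all sufficiently small $\eps$
and all $k\ge\eps^{-C_\eta/\eps}$. Suppose that requests on the real line arrive in random order and
that each prediction may depend on the request multiset and on the arrivals so far. Then every
$(1+\eps)$-consistent randomised algorithm has robustness at least $e^{(2-\eta)/\eps}$.
\end{theorem}

When $k$ is near this threshold, $\log k$ is polynomial in $1/\eps$. Committed predictions then
allow quasi-polynomial robustness by Corollary~\ref{cor:main}.

\subsection{Techniques}

\paragraph{The factorials.}
The first $j$ links of a short chain arrive in their adversarial order with probability roughly
$1/j!$. An algorithm can afford to mishandle a rare order, so the $j$-th link can be only about
$1/(j!\,\eps)$ times longer than its predecessor. Multiplying these ratios gives $\Pi_k(\eps)$.

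\paragraph{Matching the exponent.}
The algorithm leaves the predictions when the accumulated predicted cost makes a jump that is either
very large or improbable on every instance. A weighted count of records measures this
improbability. It is not sufficient alone: between times $\eps k$ and $k$ a typical order has about
$L$ records, which leads to the bound $e^{O(L^2)}$. Most of these records occur while almost all
servers are free. During that period we park unusually expensive requests at nearby servers, which
are unlikely to be predicted by any other early request. This compresses the early period into
$o(L/\log L)$ effective steps.

\paragraph{Additivity.}
The algorithm continually checks that the predicted pairs seen so far are optimal among themselves.
Predictions that are wrong by more than a constant factor are likely to fail this check well before
the last arrivals. Raghvendra's algorithm incurs its logarithmic loss only on those last arrivals.
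Its expected cost up to the failed check is therefore $O(\OPT)$, and only this amount is multiplied
by the large factor.

\subsection{Related work}

The closest work is~\cite{Ali26}. Both of our lower bounds adapt its chain and its perfect stopping
instances, and Section~\ref{sec:late} also uses the geometric scales and prefix constraints of its
Appendix~A. For $k<\sqrt L$ we use its deterministic algorithm unchanged. Threshold switching between
advice and a competitive algorithm appears in~\cite{ACEPS23,CHW22}. Christianson, Shen and
Wierman~\cite{CSW23} obtain an exponential trade-off for metrical task systems. Other prediction
models for metric matching are studied in~\cite{SV26,YY24}.

Our auxiliary algorithm is a limiting case of Robust Matching~\cite{Rag16}, and its basic analysis is
Raghvendra's. Our rule for choosing a parking server is a variant of the spanning-tree preference
lists of Harada and Itoh~\cite{HI25}. Predictions and random order have been combined for
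maximum-cardinality matching, for example in~\cite{BEM25}. That objective has no counterpart of the
growing distance scales that drive the bounds here.

\paragraph{Comparison with prior work.}
We know of no earlier random-order analysis of this trade-off. The bounds inherited from adversarial
order are $(6/\eps)^{k-1}$ and, with randomisation, $(2e+o(1))e^{2/\eps}$ times the ratio of a
baseline~\cite{Ali26}. Theorem~\ref{thm:upper} replaces the latter factor by a quasi-polynomial
additive term and needs no random bits. It accepts any baseline. On the line, the randomised
algorithm of Gor and Roy~\cite{GR27} yields robustness $O(\sqrt{\log k})+\Pi_k(\eps)^{1+o(1)}$.

\subsection{Organisation}

Section~\ref{sec:prelim} contains the definitions and three elementary lemmas.
Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}. Section~\ref{sec:alg} proves
Theorem~\ref{thm:upper} and Corollary~\ref{cor:main}, and Section~\ref{sec:late} proves
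Theorem~\ref{thm:late}. Open problems follow in Section~\ref{sec:disc}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Model.}
The set $S$ consists of $k$ labelled servers in a metric space with distance $d$. Several servers may
share a location. An \emph{instance} also specifies $k$ \emph{items} $(r,p)$, each a request point
$r$ with a prediction $p\in S$. It is \emph{perfect} if the items form a minimum-cost perfect
matching. The algorithm knows $S$ and sees the items in a uniformly random order
$(r_1,p_1),\dots,(r_k,p_k)$. It is $c$-\emph{consistent} if $\E[\cost]\le c\,\OPT$ on all perfect
instances, and $R$-\emph{robust} if $\E[\cost]\le R\,\OPT$ on all instances. Expectations are over
the order and any internal randomness. We write
\[
h_t=d(r_t,p_t),\qquad H_t=\sum_{i\le t}h_i,\qquad H=H_k .
\]
We assume throughout that $\eps$ is sufficiently small.

\paragraph{States.}
Let $[u]$ be the unit mass at the location of $u$, and let $\|\cdot\|$ be the transportation norm on
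finitely supported signed measures of total mass zero. Thus $\|\sum_i[u_i]-\sum_i[u_i']\|$ is the
minimum cost of a perfect matching between the $u_i$ and the $u_i'$. A \emph{state} at time $t$ is a
set $C$ of $t$ servers, represented by the vector $\sum_{s\in C}[s]-\sum_{i\le t}[r_i]$. The states
of an online algorithm form a path from $0$ whose length is its cost. The following converse is the
usual tracking argument~\cite{ACEPS23,Ali26}.

\begin{lemma}[tracking]\label{lem:track}
If states $v_0=0,v_1,\dots,v_k$ are chosen online, with no requirement that their server sets be
nested, then an online matching algorithm has cost at most $\sum_t\|v_t-v_{t-1}\|$.
\end{lemma}

\begin{proof}
Let $C_t$ be the server set of $v_t$, let $A_t$ be the set actually used, and let $\Psi_t$ be their
matching distance. The matching distance between $A_{t-1}\cup\{r_t\}$ and $C_t$ is at most
$\Psi_{t-1}+\|v_t-v_{t-1}\|$. By shortcutting, some optimal matching pairs every server of
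$A_{t-1}\cap C_t$ with itself. The partner $w$ of $r_t$ is then free, and we use it. The other edges
show that $d(r_t,w)+\Psi_t\le\Psi_{t-1}+\|v_t-v_{t-1}\|$. Sum over $t$.
\end{proof}

\begin{lemma}[leftward distance~\cite{Ali26}]\label{lem:line}
On the line, suppose that some perfect matching sends no request to the left. Then it is optimal, and
every perfect matching costs $\OPT$ plus twice the total length of its leftward edges.
\end{lemma}

\begin{proof}
Sum $|s-r|=(s-r)+2(r-s)_+$ over the edges. The first sum does not depend on the matching.
\end{proof}

\begin{lemma}[size of $\Pi_k$]\label{lem:asym}
If $u=(1+o(1))L$ and $w=(1+o(1))\log L$, then
\[
\sum_{j=0}^{k-2}(u-jw)_+=(1+o(1))\log\Pi_k(\eps).
\]
Moreover, $\log\Pi_k(\eps)=\Theta(L\min\{k,L/\log L\})$, and
$\log\Pi_k(\eps)=(\frac12+o(1))L^2/\log L$ when $k\ge L/\log L$.
\end{lemma}

\begin{proof}
We have $\log\Pi_k(\eps)=\sum_{j=0}^{k-2}(L-\log((j+1)!))_+$. For $1\le j\le2L/\log L$,
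\[
j\log L-j\log(eL/j)\le\log((j+1)!)\le j\log L
\]
and $j\log(eL/j)=o(L)$. Hence $u-jw$ and $L-\log((j+1)!)$ both equal $L-j\log L+o(L)$ for
$0\le j\le 2L/\log L$, and both are negative for larger $j$. Each of the two sums therefore differs
from $\sum_{j=0}^{k-2}(L-j\log L)_+$ by $o(L\min\{k,L/\log L\})$. Summing this arithmetic
progression gives all three claims.
\end{proof}

\section{The lower bound}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $n=\min\{k-1,\lfloor L/\log L\rfloor-2\}$ and
\[
a_0=1,\qquad a_j=\frac{a_{j-1}}{\eps L^{j+1}}\quad(1\le j\le n).
\]
This sequence is increasing. Place a server $s_0$ at $0$ and a server $s_j$ at $a_j$ for
$1\le j\le n$. Place the other $k-n-1$ servers at $a_n$. Each of these has a \emph{padding item},
located at $a_n$ and predicting that server.

Let $I_j=(a_{j-1},s_j)$. Besides the padding, each of the following instances has $n+1$ \emph{core}
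items:
\[
P_j:\ I_1,\dots,I_j,\ (0,s_0),\ (a_i,s_i)\ (j<i\le n);\qquad\quad
P_*:\ I_1,\dots,I_n,\ (a_n,s_0).
\]
By Lemma~\ref{lem:line}, $P_j$ is perfect with optimum $a_j-1$. The optimum of $P_*$ is $1$.

Let $E_j$ be the event that the first $j$ core items to arrive are $I_1,\dots,I_j$, in this order.
Its probability is at least $(n+1)^{-j}\ge L^{-j}$ in $P_j$ and in $P_*$. On this event, \emph{stage}
$j$ consists of the arrivals after $I_{j-1}$ up to and including $I_j$; stage $1$ starts with the
first arrival. The relative order of the core items is independent of the positions of the padding.
Hence the input through stage $j$ has the same law in $P_j$ given $E_j$ as in $P_*$ given $E_n$. Let
$x_j$ be the common conditional probability that the algorithm uses $s_0$ in stage $j$.

Every request in stage $j$ lies at or to the right of $a_{j-1}$. Lemma~\ref{lem:line} and consistency
on $P_j$ give $2L^{-j}x_ja_{j-1}\le\eps a_j$, so $x_j\le1/(2L)$. In $P_*$ given $E_n$, the server
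$s_0$ is therefore still free after stage $n$ with probability at least $1/2$. All remaining requests
then lie at $a_n$, and one of them must take $s_0$. The robustness $R$ is thus at least
$\frac12L^{-n}a_n$, which gives
\[
\log R\ge\sum_{j=0}^{n-1}(L-j\log L)-3n\log L-\log2 .
\]
Extending the sum to $\sum_{j=0}^{k-2}(L-j\log L)_+$ adds at most three positive terms, each at most
$3\log L$. Since $n\log L=o(\log\Pi_k(\eps))$, Lemma~\ref{lem:asym} completes the proof.
\end{proof}

\section{The deterministic algorithm}\label{sec:alg}

Ali~\cite[Theorems 20 and 21]{Ali26} gives a deterministic algorithm that is $(1+\eps)$-consistent
and $(6/\eps)^{k-1}$-robust in every order and every metric, for $\eps\le1$. When $k<\sqrt L$ we have
$(6/\eps)^{k-1}=\Pi_k(\eps)^{1+o(1)}$, so this proves Theorem~\ref{thm:upper}. From now on
$k\ge\sqrt L$. By Lemma~\ref{lem:asym}, any factor $e^{O(L)}$ is then $\Pi_k(\eps)^{o(1)}$.

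Call the prefix of length $t$ \emph{plausible} if $p_1,\dots,p_t$ are distinct and
\[
\Bigl\|\sum_{i\le t}([p_i]-[r_i])\Bigr\|=H_t .
\]
Every prefix of a plausible prefix is plausible. Let $T$ be the length of the longest plausible
prefix. Whether $T\ge t$ is known when item $t$ arrives, and $T=k$ on perfect instances. Up to time
$T$ the algorithm switches between a prediction-free \emph{fallback} and a prediction-based
\emph{guide}. After time $T$ it follows $B$.

\subsection{The fallback}

Maintain a matching $M_t$ of $r_1,\dots,r_t$ into $S$. At time $t$, consider the augmenting paths for
$M_{t-1}$ from $r_t$ to an uncovered server. Choose one that minimises the total length $\phi_t$ of
its edges outside $M_{t-1}$, and augment along it. Let $y_t$ be the state given by the servers of
$M_t$, and put $Y_t=\sum_{i\le t}\|y_i-y_{i-1}\|$. The server sets are nested, so the fallback is
itself an online algorithm, with cost $Y_k$.

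\begin{lemma}[cost of the fallback]\label{lem:fallback}
In every order $Y_k\le(2k-1)\OPT$, and $\E Y_k\le\rho_k\OPT$. If two items have the same prediction,
or if $H>3\,\OPT$, then $\E Y_T\le6\,\OPT$.
\end{lemma}

\begin{proof}
The $t$-th path has length $2\phi_t-\cost(M_t)+\cost(M_{t-1})$. Hence
$Y_t\le2\sum_{i\le t}\phi_i-\cost(M_t)$. Fix an optimal matching. Its symmetric difference with
$M_{t-1}$ contains disjoint augmenting paths from the $k-t+1$ requests yet to arrive. Their edges
outside $M_{t-1}$ have total length at most $\OPT$. Thus $\phi_t\le\OPT$ and
\begin{equation}\label{eq:phi}
\E[\phi_t\mid\text{first $t-1$ items}]\le\frac{\OPT}{k-t+1}.
\end{equation}
Since $\cost(M_k)\ge\OPT$, the first two claims follow.

For the last claim we show that $\Pr(T\ge t)\le3(k-t)/k$. If two items share a prediction, then
$T\ge t$ requires one of them to arrive after time $t$. This has probability at most $2(k-t)/k$.
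Otherwise the predictions exhaust $S$, and $T\ge t$ implies
\[
\OPT=\Bigl\|\sum_{i\le k}([p_i]-[r_i])\Bigr\|\ge H_t-(H-H_t).
\]
As $H>3\,\OPT$, this forces $H-H_t>H/3$. Markov's inequality now applies, because
$\E[H-H_t]=(k-t)H/k$.

The event $T\ge t-1$ is determined by the first $t-1$ items. By~\eqref{eq:phi},
\[
\E Y_T\le2\sum_{t=1}^k\frac{3(k-t+1)}k\cdot\frac{\OPT}{k-t+1}=6\,\OPT.\qedhere
\]
\end{proof}

\subsection{The guide}

Set
\begin{gather*}
\delta=\frac\eps{20},\qquad \beta=\bigl\lceil e^{(\log L)^2}\bigr\rceil,\qquad
N=\beta^3,\qquad\tau=\beta^{-6},\qquad n=\Bigl\lceil\frac{2L}{\log\beta}\Bigr\rceil,\\
\theta=\frac L{(\log L)^3},\qquad\gamma=\delta\,(\tau/2)^\theta,\qquad
t_1=\lceil\delta k\rceil,\qquad t_2=\max\{t_1,\lfloor\tau k\rfloor\}.
\end{gather*}
Note that $\beta$ exceeds every fixed power of $L$, while $\beta=\eps^{-o(1)}$. All objects below are
defined for times up to $T$.

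\paragraph{Epochs and reserves.}
Divide $(t_1,t_2]$ into \emph{epochs} $(a,\min\{\beta a,t_2\}]$, where $a=t_1,\beta t_1,\dots$ and
$a<t_2$. There are at most $n$ epochs. If there is one at all, then $t_2\le\tau k$, and in particular
$k\ge1/\tau>L$. A request $t$ in the epoch with left endpoint $a$ is \emph{large} if
$h_t>\max_{i\le a}h_i$, and \emph{small} otherwise.

Every point $r$ has a \emph{list} of all the servers. It begins with a server nearest to $r$ and
repeatedly appends an unlisted server nearest to the set already listed. Ties are broken by label.
The \emph{reserve} $q_t$ of a large request is the first server on the list of $r_t$ that is not the
reserve of an earlier large request, from any epoch.

\begin{lemma}[reserves are close]\label{lem:reserve}
If $t$ is the $j$-th large request, then $q_t$ is among the first $j$ servers on its list, and
$d(r_t,q_t)\le2j\,\OPT$.
\end{lemma}

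\begin{proof}
The first claim is immediate. Join two servers if their distance is at most $2\,\OPT$. The nearest
server to a request and its server in a fixed optimal matching are both within $\OPT$ of it. They
therefore lie in the same connected component, which we call the component of the request. No
component has more requests than servers. A request's list exhausts its component before leaving it,
and within the component each entry after the first is within $2\,\OPT$ of an earlier one. By
induction, every large request finds its reserve in its own component. Hence
$d(r_t,q_t)\le\OPT+2(j-1)\OPT$.
\end{proof}

\paragraph{Collisions and resets.}
A \emph{collision} is an ordered pair $(i,j)$ of distinct times, both at most $t_2$, such that $i$ is
large and $q_i=p_j$. It occurs at time $\max\{i,j\}$. The \emph{alarm} is raised at the first time in
$(t_1,t_2]$ at which one of the following holds:
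\begin{enumerate}
\item[(a)] at least $N$ large requests have arrived;
\item[(b)] the small requests of the current epoch, with left endpoint $a$, have total predicted cost
more than $\delta^{-2}H_a$;
\item[(c)] at least $3n$ collisions have occurred.
\end{enumerate}
A time in $(t_1,t_2]$ is a \emph{reset} if it ends an epoch, if a collision occurs at it, or if the
alarm has been raised by then.

\paragraph{The guide states.}
The set $Q_t$ of \emph{parked} requests is empty at resets and outside $(t_1,t_2]$. At any other
time,
\[
Q_t=\begin{cases}Q_{t-1}\cup\{t\},&\text{if $t$ is large and }d(r_t,q_t)\le\delta h_t,\\
Q_{t-1},&\text{otherwise.}\end{cases}
\]
The guide state $z_t$ uses $q_i$ for $i\in Q_t$ and $p_i$ for every other $i\le t$. These servers are
distinct. Indeed, the reserves are distinct, the predictions are distinct, and an equality $q_i=p_j$
with $i\in Q_t$ and $j\in\{1,\dots,t\}\setminus Q_t$ would have caused a reset in $[i,t]$.

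Put $Z_t=\sum_{i\le t}\|z_i-z_{i-1}\|$. A request that is never parked contributes at most $h_i$. A
parked request contributes at most $d(r_i,q_i)$ on arrival and $d(q_i,p_i)\le d(r_i,q_i)+h_i$ at the
next reset. Therefore
\begin{equation}\label{eq:Z}
Z_t\le(1+2\delta)H_t\le\tfrac32H_t .
\end{equation}

\paragraph{Exits.}
For $t\ge t_2$ define
\[
W_t=\prod_{i=t_2+1}^t\Bigl(1+\theta\,\frac{h_i}{H_i}\Bigr),
\]
with $0/0=0$. A time $t\in[1,T]$ is an \emph{exit} if at least one of the following holds:
\begin{enumerate}
\item[(E1)] $t\le t_1$;
\item[(E2)] the alarm has been raised by time $t$;
\item[(E3)] $t_1<t\le t_2$ and $Z_{t-1}\le\delta H_t$;
\item[(E4)] $t>t_2$ and $H_{t-1}\le\gamma W_{t-1}H_t$.
\end{enumerate}
The algorithm will leave the guide for the fallback only at exits. Put
$\Xi=\max\{Z_{t-1}:t\text{ is an exit}\}$. We show that exits are cheap on perfect instances, and that
on every input the predicted cost cannot grow much without an exit.

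\begin{lemma}[the alarm is rare]\label{lem:alarm}
On a perfect instance, the alarm is raised with probability at most $\delta$.
\end{lemma}

\begin{proof}
Assume that there is an epoch. Before drawing the order, rank the items by nonincreasing predicted
cost, breaking ties arbitrarily.

\emph{One epoch.} Let its left endpoint be $a$, and put $J=\lceil3Lk/a\rceil\le4L/\delta$. Cut the
ranking into consecutive groups of $J$ items, the last possibly incomplete. A group is \emph{hit} if
one of its items arrives by time $a$. A complete group fails to be hit with probability at most
$(1-a/k)^J\le\eps^3$. If the first group is incomplete, it contains all items and is always hit.

Give each complete group the weight of its cheapest item, and let $U$ be the total weight. The items
outside the first group have total predicted cost at most $JU$. By Markov's inequality, the complete
groups that are not hit weigh more than $U/2$ with probability at most $2\eps^3$. Thus, with
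probability at least $1-3\eps^3$, the first group is hit and $U\le2H_a$. Call the epoch \emph{good} in
this case.

Every small request has predicted cost at most $H_a$. In a good epoch the small requests therefore
total at most $JH_a+JU\le3JH_a\le\delta^{-2}H_a$, so (b) does not occur. A large request in a good
epoch has rank $i\le J-1<3Lk/a$. It arrives by time $\beta a<\pi_ik$, where $\pi_i=3L\beta/i$. Call
the item of rank $i$ a \emph{candidate} if $i\le3L/\delta$ and it arrives by time $\pi_ik$. If all
epochs are good, every large request is a candidate. Moreover,
\[
\mu:=\sum_{i\le3L/\delta}\pi_i=O(L^2\beta),\qquad\text{so }\mu\le\beta^2 .
\]

\emph{Deadlines.} Given $m$ distinct items and deadlines $x_1k,\dots,x_mk$, all deadlines are met
with probability at most $\prod_lx_l$. To see this, discard those with $x_l\ge1$ and expose the other
positions in increasing order of deadline. Given that the earlier deadlines are met, the $l$-th is met
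with probability at most $(x_lk-l+1)_+/(k-l+1)\le x_l$. In particular, there are at least $N$
candidates with probability at most $\mu^N/N!\le(e/\beta)^N\le\eps^3$.

\emph{Collisions.} Suppose that all epochs are good and that there are fewer than $N$ candidates. Then
(a) does not occur, and every reserve is among the first $N$ servers on its list. A request belongs
to at most two collisions, one in each coordinate. Hence any $3n$ collisions include $n$ pairwise
disjoint ones.

Each of these consists of a candidate and a second item, which arrives by time $\tau k$ and predicts
one of the first $N$ servers on the candidate's list. Lists do not depend on the order, and
predictions are distinct, so each choice of the first item leaves at most $N$ choices of the second.
By the deadline bound and a union bound, $n$ disjoint pairs of this kind exist with probability at
most $(\mu N\tau)^n\le\beta^{-n}\le\eps^2$.

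The alarm probability is therefore at most $3n\eps^3+\eps^3+\eps^2\le\delta$.
\end{proof}

\begin{lemma}[exits are cheap]\label{lem:cheap}
On a perfect instance, $\E\,\Xi\le\frac{11}2\delta H$.
\end{lemma}

\begin{proof}
Condition on the items in positions $i+1,\dots,k$. This determines $H_i$ and all factors of $W_k$ with
index greater than $i$. The item in position $i$ is uniform among the other $i$ items, so its factor
has conditional mean at most $1+\theta/i$. Applying this for $i=t_2+1,\dots,k$ in turn, and using
$t_2\ge\tau k/2$, gives
\[
\E W_k\le\prod_{i=t_2+1}^k\Bigl(1+\frac\theta i\Bigr)\le(k/t_2)^\theta\le(2/\tau)^\theta
=\frac\delta\gamma .
\]
By~\eqref{eq:Z} and the four exit conditions,
\[
\Xi\le\tfrac32H_{t_1-1}+\tfrac32H\,\mathbf 1[\text{alarm}]+\delta H+\tfrac32\gamma W_kH .
\]
Take expectations, using $\E H_{t_1-1}\le\delta H$ and Lemma~\ref{lem:alarm}.
\end{proof}

\begin{lemma}[growth between exits]\label{lem:growth}
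Put $\widehat H_t=\max\{H_t,\OPT\}$. There is $G=\Pi_k(\eps)^{1+o(1)}$, with $G\ge1$ and depending
only on $k$ and $\eps$, such that the following holds for every instance and every order. If
$0\le s\le t\le T$ and $(s,t]$ contains no exit, then $\widehat H_t\le G\widehat H_s$.
\end{lemma}

\begin{proof}
Assume $s<t$. Then $s\ge t_1$ and the alarm has not been raised by time $t$. We bound the growth
before and after $t_2$ separately.

\emph{Up to $t_2$.} Let $u\in(s,t]$ with $u\le t_2$. Let $a$ be the last reset before $u$, or $t_1$ if
there is none. The times in $(a,u)$ lie in one epoch and include no reset. Their small requests
contribute at most $\delta^{-2}H_a$ to $Z_{u-1}-Z_a$. By Lemma~\ref{lem:reserve}, a large request $i$
among them contributes at most $2N\,\OPT/\delta$: either it is parked, or $h_i<d(r_i,q_i)/\delta$.
There are fewer than $N$ large requests, and $2N^2\le1/\delta$. Hence
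\[
Z_{u-1}\le\tfrac32H_a+\delta^{-2}H_a+\delta^{-2}\OPT\le3\delta^{-2}\widehat H_a .
\]
Since (E3) fails at $u$, we obtain $\widehat H_u\le\delta^{-4}\widehat H_a$.

There are at most $4n$ resets before the alarm. Start at $u=\min\{t,t_2\}$ and repeatedly replace $u$
by $a$ until $a\le s$. The growth of $\widehat H$ over this part of $(s,t]$ is at most
\[
\delta^{-4(4n+1)}=\exp\bigl(O(L^2/(\log L)^2)\bigr).
\]
This part is empty unless $k>L$, in which case the factor is $\Pi_k(\eps)^{o(1)}$ by
Lemma~\ref{lem:asym}.

\emph{After $t_2$.} Let $u\in(s,t]$ with $u>t_2$. Since (E4) fails, $H_{u-1}>0$, and the ratio
$\lambda_u=H_u/H_{u-1}\ge1$ satisfies
\begin{equation}\label{eq:lambda}
\lambda_uW_{u-1}<\frac1\gamma,\qquad
\frac{W_u}{W_{u-1}}=1+\theta\Bigl(1-\frac1{\lambda_u}\Bigr)\ge\min\{\lambda_u,\theta\}.
\end{equation}
Consider first the steps with $\lambda_u\le\theta$. At the last such step, $W_{u-1}$ is at least the
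product of the ratios of the earlier ones. By~\eqref{eq:lambda}, the product of all these ratios is
at most $1/\gamma$.

There are at most $k-1$ other steps, and each multiplies $W$ by at least $\theta$. The $(j+1)$-th of
them therefore has ratio less than $\theta^{-j}/\gamma$. The logarithm of the total growth is at most
\[
\log\frac1\gamma+\sum_{j=0}^{k-2}\Bigl(\log\frac1\gamma-j\log\theta\Bigr)_+ .
\]
Here $\log(1/\gamma)=L+O(L/\log L)$ and $\log\theta=(1+o(1))\log L$. By Lemma~\ref{lem:asym} and
$k\ge\sqrt L$, the displayed quantity is $(1+o(1))\log\Pi_k(\eps)$.
\end{proof}

\subsection{Switching}

The algorithm is in guide mode at time $0$. At each time $t\in[1,T]$ it changes mode at most once:
\begin{itemize}
\item from guide to fallback, if $t$ is an exit and $Y_t<\delta^2H_t$;
\item from fallback to guide, if $Y_t\ge\delta H_t$.
\end{itemize}
It then sets $v_t=z_t$ in guide mode and $v_t=y_t$ in fallback mode. For $t>T$ it sets $v_t$ to the
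state of $B$, which is simulated from the beginning. Requests are served by Lemma~\ref{lem:track}.

Let $\ell=\sum_{t\le T}\|v_t-v_{t-1}\|$. The final change to $B$ can be routed through $0$, and
$\|v_T\|\le\ell$. Hence
\begin{equation}\label{eq:total}
\cost\le\ell\quad\text{if }T=k,\qquad\qquad\cost\le2\ell+\cost(B)\quad\text{always.}
\end{equation}

\begin{lemma}[length of the switching path]\label{lem:switch}
For every instance and every order,
\[
\ell\le(1+9\delta)H_T+2\Xi
\qquad\text{and}\qquad
\ell\le6G\delta^{-2}\max\{Y_T,\OPT\}.
\]
\end{lemma}

\begin{proof}
Let $[b_i,e_i]$, $1\le i\le m$, be the maximal intervals of $[0,T]$ spent in fallback mode. Let $Z^*$
be $Z_T$ if the mode at time $T$ is guide, and $0$ otherwise. Routing every change of mode through $0$
gives
\[
\ell\le Z^*+2\sum_{i=1}^m\bigl(Z_{b_i-1}+Y_{e_i}\bigr).
\]
The switching rules give $Y_{e_i}\le\delta H_{e_i}$ for all $i$. For $i<m$ they also give
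\[
H_{e_i}\le H_{e_i+1}\le\frac{Y_{e_i+1}}\delta\le\frac{Y_{b_{i+1}}}\delta
\le\delta H_{b_{i+1}}\le\delta H_{e_{i+1}} .
\]
Since $\delta\le1/4$, it follows that
$\sum_{i<m}H_{e_i}\le\frac43\min\{\delta H_T,Y_T/\delta\}$. By~\eqref{eq:Z}, the $i$-th interval
contributes at most $\frac72H_{e_i}$. Thus
\begin{equation}\label{eq:ell}
\ell\le Z^*+2Z_{b_m-1}+2Y_{e_m}+5\min\{\delta H_T,Y_T/\delta\},
\end{equation}
where the two middle terms are absent if $m=0$. The first claim follows from
$Z^*\le(1+2\delta)H_T$, $Z_{b_m-1}\le\Xi$ and $Y_{e_m}\le\delta H_T$.

For the second claim, consider a maximal interval in guide mode that ends at time $e$. Its first time
satisfies $Y\ge\delta^2H$. Let $s$ be the last time in the interval that does so. There is no exit in
$(s,e]$, since an exit there would have changed the mode. Lemma~\ref{lem:growth} gives
$H_e\le G\delta^{-2}\max\{Y_T,\OPT\}$. By~\eqref{eq:Z}, both $Z^*$ and $Z_{b_m-1}$ are at most $3/2$
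times this bound. Substitute in~\eqref{eq:ell} and use $2+5/\delta\le\frac32\delta^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
On a perfect instance $T=k$ and $H=\OPT$. Lemmas~\ref{lem:cheap} and~\ref{lem:switch} give
$\E[\cost]\le(1+20\delta)\OPT=(1+\eps)\OPT$.

Put $F_k(\eps)=84G\delta^{-2}=\Pi_k(\eps)^{1+o(1)}$, and consider any instance. If its predictions are
distinct and $H\le3\,\OPT$, then $\Xi\le\frac32H$, and the first bound of Lemma~\ref{lem:switch} gives
$\ell\le7H\le21\,\OPT$. Otherwise, the second bound and Lemma~\ref{lem:fallback} give
\[
\E\ell\le6G\delta^{-2}(\E Y_T+\OPT)\le42G\delta^{-2}\OPT .
\]
In both cases~\eqref{eq:total} yields $\E[\cost]\le\E[\cost(B)]+F_k(\eps)\OPT$. Finally,
$Y_T\le(2k-1)\OPT$ in every order, so $2\ell\le kF_k(\eps)\OPT$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For the upper bound, apply Theorem~\ref{thm:upper} with the fallback as $B$. One lower bound is
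Theorem~\ref{thm:lower}.

The other comes from the standard star example. Put one server at each leaf of a unit star. Request
the centre and all leaves but one, chosen uniformly, and give every request the same prediction. Then
$\OPT=1$. With probability $(t-1)/k$ the centre is among the first $t-1$ requests. In that case at
least one of the $k-t+2$ unrequested leaves has been used, and request $t$ is uniform among these
leaves. Every algorithm therefore has expected cost at least
\[
1+2\sum_{t=2}^k\frac{t-1}{k(k-t+2)}\ge\rho_k-2 .
\]
The last assertion follows because $\Rro_k$ is nonincreasing and $\Pi_k(\eps)$ is bounded in $k$.
\end{proof}

\begin{remark}[inexact predictions]
Suppose that $T$ is redefined as the length of the longest prefix with distinct predictions.
Lemmas~\ref{lem:reserve}--\ref{lem:switch} use no other property of $T$, and
Lemmas~\ref{lem:alarm} and~\ref{lem:cheap} use perfection only through distinctness. The modified
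algorithm therefore has $\E[\cost]\le(1+\eps)H$ whenever the committed predictions form a perfect
matching, optimal or not. With the fallback as $B$, its robustness is at most the product
$\Pi_k(\eps)^{1+o(1)}\rho_k$.
\end{remark}

\section{Order-dependent predictions}\label{sec:late}

In this section an instance fixes the servers, the request multiset and a \emph{predictor}, which
chooses $p_t$ as a function of $r_1,\dots,r_t$. It is perfect if the predicted pairs form an optimal
matching in every order. The construction places many requests at each location and attaches the long
prediction to whichever arrives last. Rapidly increasing multiplicities make these last arrivals
appear in the adversarial order.

\begin{proof}[Proof of Theorem~\ref{thm:late}]
Choose $\xi\in(0,1/4)$ with $2(1-\xi)(1-2\xi)\log(1+\xi)/\xi>2-\eta$. Put
\[
\kappa=\frac{\eps\xi}{2(1-\xi)},\qquad n=\Bigl\lfloor\frac{1-2\xi}\kappa\Bigr\rfloor,\qquad
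K=Cn^2,\qquad a_j=(1+\xi)^j,\qquad m_j=K^j,
\]
where $C$ is a sufficiently large integer depending on $\xi$. For a suitable $C_\eta$, the hypothesis
gives $k\ge2K^{n+1}$. Place $m_j$ servers at $a_j$ for $1\le j\le n$, and place the remaining
$m\ge K^{n+1}$ servers at $0$.

\emph{The instances.} The instance $P_*$ has $m_j$ requests at $a_j$ for $0\le j\le n$, and $m-1$
requests at $0$. Its optimum is $1$. Its predictor assigns to the $l$-th request at a location the
$l$-th server there, with one exception: for $0\le i<n$, the last request at $a_i$ is assigned the
last server at $a_{i+1}$.

For $1\le j\le n$, obtain $P_j$ by moving one request from $a_j$ to $0$ and applying the exception only
for $i<j$. In every order its predictions form a perfect matching with no leftward edge. Thus $P_j$ is
perfect, with optimum $a_j-1$.

\emph{Typical orders.} In $P_*$, let $\omega_j$ be the sequence of locations up to and including the
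last request at $a_{j-1}$. Let $f_jm_j$ be the number of requests at $a_j$ after $\omega_j$, and let
$g_jm-1$ be the number of requests at $0$ after $\omega_j$. Call the order \emph{typical} if
$f_j\ge(1-\xi)g_j$ for all $1\le j\le n$.

Generate the order by independent uniform arrival times in $[0,1]$, and let $1-u$ be the time at which
$\omega_j$ ends. With probability at least $1-K^{-1/2}$ we have $u\ge K^{-1/2}/m_{j-1}$. Given such a
$u$, the two counts are binomial with means $m_ju$ and $(m-1)u$, both at least $\sqrt K$. By
Chebyshev's inequality, $f_j\ge(1-\xi/4)u$ and $g_j\le(1+\xi/2)u$, except with probability
$O(\xi^{-2}K^{-1/2})$. For large $C$, a union bound over $j$ shows that the order is typical with
probability at least $1-\xi$.

In a typical order every $f_j$ is positive, so the locations $a_0,\dots,a_n$ run out of requests in
this order. Hence the predictors of $P_*$ and $P_j$ agree on $\omega_j$. Let $\Omega_j$ be the set of
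values that $\omega_j$ takes in typical orders. No member of $\Omega_j$ is a prefix of another.
Cancelling falling factorials gives, for every $\omega\in\Omega_j$,
\begin{equation}\label{eq:lr}
\frac{\Pr(P_j\text{ begins with }\omega)}{\Pr(P_*\text{ begins with }\omega)}
=\frac{f_j}{g_j}\ge1-\xi .
\end{equation}

\emph{Prefix constraints.} In $P_*$, consider the first request at a positive location that the
algorithm matches to a server at $0$. Such a request always exists. Let $x_i$ be the probability that
the order is typical and that this request belongs to $\omega_i$ but not to $\omega_{i-1}$, where
$\omega_0$ is empty. In that event the request lies at or to the right of $a_{i-1}$.

By~\eqref{eq:lr}, the expected leftward distance on $P_j$ is at least
$(1-\xi)\sum_{i\le j}x_ia_{i-1}$. Lemma~\ref{lem:line} and consistency give
\[
\sum_{i\le j}x_ia_{i-1}\le\frac{\eps(a_j-1)}{2(1-\xi)}=\kappa\sum_{i\le j}a_{i-1}
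\qquad(1\le j\le n).
\]
Summation by parts with the decreasing weights $1/a_{i-1}$ yields
$\sum_{i\le n}x_i\le n\kappa\le1-2\xi$. With probability at least $\xi$, the order is therefore typical
and the request comes after $\omega_n$, in which case it lies at $a_n$. The robustness is at least
$\xi(1+\xi)^n$. By the choice of $\xi$, this exceeds $e^{(2-\eta)/\eps}$ for small $\eps$.
\end{proof}

\section{Discussion and open problems}\label{sec:disc}

\paragraph{Summary of bounds.}
With committed predictions, random order preserves the exponent $k-1$ of~\cite{Ali26} for fixed $k$.
The dependence on $\eps$ saturates at about $L/\log L$ servers, where it equals
$\exp((\frac12+o(1))L^2/\log L)$. Randomisation does not improve this exponent, and the real line
already attains it. Further servers contribute only the prediction-free ratio, additively.

\paragraph{Open problems.}
\begin{itemize}
\item \emph{Lower-order terms.} Our bounds determine the logarithm of the additive price up to a
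factor $1+o(1)$. What is the next term, and does it depend on the metric?
\item \emph{Additivity with inexact predictions.} Can one algorithm have additive robustness and also
pay at most $(1+\eps)H$ in expectation for every committed predicted matching?
\item \emph{Few servers without commitment.} Theorem~\ref{thm:late} uses $\eps^{-O(1/\eps)}$ servers.
What is the optimal robustness against order-dependent predictors when $k$ is polynomial in $1/\eps$?
\end{itemize}

\end{document}
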